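# Tight Approximation Thresholds for Budget Deflection Under Controllable Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** In robust optimization under controllable uncertainty with known hedging points, a query helps in two ways. It lowers the upper bound of an uncertain cost (*hedging*). It also raises the lower bound, which uses up budget of the adversary (*budget deflection*). We ask how much of these benefits can be obtained in polynomial time. We consider polynomially solvable underlying problems, linear query cost, hedging points bounded away from zero, and fixed query outcome functions that are continuous at zero and satisfy mild computability assumptions. Assuming $\mathrm P\neq\mathrm{NP}$, we determine the approximation threshold for every choice of these functions.

If queries only deflect and the number of budgets is fixed, the threshold is at most $4/3$, although the possible saving can be unbounded. When the hedging points may exhaust the budget, it equals $4/3$ for binary and proportional queries and about $1.108$ for the outcome function $x/(1+x)$. The lower bounds hold for explicit lists of binary solutions. If queries only hedge, or if the number of budgets is part of the input, no polynomial-time algorithm improves on the constant worst-case ratio of making no query, even for shortest paths. For two-sided queries, the threshold is the larger of the two one-sided thresholds.

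**Keywords:** Controllable Uncertainty, Budget Deflection, Robust Optimization, Budgeted Uncertainty Set, Approximation Algorithms, Hardness of Approximation

# 1 Introduction

## 1.1 Motivation

Ley, Marx, Merkert, Niemann, and Stiller [LMM+25] introduced *optimization under controllable uncertainty*, where an optimizer pays to shrink uncertainty intervals towards so-called hedging points. In their *problem with known hedging points (KHP)*, the optimizer first buys queries. An adversary then picks a scenario from what is left of a budgeted uncertainty set, and finally the underlying problem is solved.

They observed that it can pay to query an element that is never used. Its lower bound rises, so the adversary has to waste budget on it. They named this effect *budget deflection* and showed that it disappears if queries do not move lower bounds. As a direction for research, they proposed to tell the different purposes of a query apart quantitatively.

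We separate these purposes by their computational difficulty. *How well can a polynomial-time optimizer deflect, and how does this compare to hedging?* By *deflection* we mean any benefit from a raised lower bound, also on elements that are sometimes used. By *hedging* we mean any benefit from a reduced upper bound.

Suppose that the hedging points are at least $\beta>0$ and together take up at most a fraction $\sigma\le 1$ of each budget. Table 1 gives the answer for binary and proportional queries.

| Queries | Fixed number of budgets | Number of budgets in the input |
|---|---|---|
| only deflect | $4/(4-\sigma)$ | $1/(1-\sigma)$ |
| only hedge | $1/\beta$ | $1/\beta$ |
| do both | $\max\{4/(4-\sigma),\,1/\beta\}$ | $\max\{1/(1-\sigma),\,1/\beta\}$ |

Table 1: Approximation thresholds for binary or proportional queries, for linear query cost and polynomially solvable underlying problems, if $\mathrm P\ne\mathrm{NP}$. Here $1/0=\infty$.

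The ratios $1/\beta$ and $1/(1-\sigma)$ are achieved by making no query. Thus, deflection against a fixed number of budgets is the only effect for which computation improves the worst-case guarantee. Accordingly, our algorithm buys queries only in order to deflect, and its ratio is nevertheless best possible.

Theorem 4.6 covers every pair of outcome functions that satisfies Assumption 2.2. The threshold for hedging depends only on how far an interval can eventually be shrunk. The threshold for deflection depends on the shape of the outcome function through an explicit formula.

**Structure of the paper** Related work follows below. Section 2 states the problem and introduces the deflection ratio. Section 3 contains the approximation algorithm. In Section 4, we prove matching lower bounds and combine them with the algorithm.

## 1.2 Related work

**Controllable and decision-dependent uncertainty** For KHP, the paper [LMM+25] gives bounds, a non-linear single-level reformulation, and a mixed-integer program for binary queries. Our Lemma 2.3 is their reformulation, written for several budgets. We are not aware of earlier approximation results for budget deflection. Nohadani and Sharma [NS18] prove NP-completeness for decision-dependent uncertainty sets, and Arslan and Poss [AP24] identify polynomial cases of uncertainty reduction. In these two works, the solution is fixed before the scenario. For information discovery, where the adversary chooses the revealed values, NP-completeness is shown in [CGOP26].

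**Robust optimization with recourse** Buying an element early in a two-stage problem resembles hedging. Goerigk, Kasperski, and Zieliński [GKZ19] give hardness results and approximation algorithms for such problems under convex uncertainty. Recoverable robust shortest paths under a continuous budget are hard to approximate [JKZ24]. In these models, the optimizer cannot force the adversary to spend budget. Uncertainty sets with several disjoint budgets are studied in [GL21].

**Separable non-convex optimization** Our algorithm combines two classical ideas. It enumerates the multiplier of the budget constraint, as Bertsimas and Sim do [BS03], and it replaces concave functions by chords [FS69]. Additive bounds for such relaxations are given in [UB14]. An explicit formula for the approximation threshold of a whole family of objectives is known for concave coverage problems [BFF21].

**Hardness of approximation** Label Cover has been encoded in flow networks for fixed-cost flows and capacitated network design [EKS05, CKLN13]. Our network builds on this idea and on the use of many provers or layers [Fei98, DGKR05]. The elements on which we deflect form a biased long code [BGS98, DS05].

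# 2 Hedging and deflection

This section fixes the model and collects the bounds and constants that are needed later.

## 2.1 Formalization of the problem

The *underlying problem* has a nonempty compact feasible set $Y\subseteq\mathbb R^n_{\ge0}$. Element $e\in[n]$ has cost $c_e+d_eu_e$, where $c,d\ge 0$. We write $u(B)=\sum_{e\in B}u_e$. Given sets $B_1,\dots,B_k\subseteq[n]$, the uncertainty set with $k$ *budgets* is

$$\mathcal U=\{u\in[0,1]^n \mid u(B_i)\le\Gamma_i\ \ \forall i\in[k]\}.$$

The budgeted uncertainty set of [LMM+25] is the case $k=1$, $B_1=[n]$.

Each element $e$ of a set $Q\subseteq[n]$ can be *queried* to an extent $x_e\ge0$. It has a price $q_e>0$ and a *hedging point* $b_e\in[0,1]$. For $e\notin Q$, we fix $x_e=b_e=q_e=0$. The *query outcome functions* $\phi^\ell,\phi^u\colon\mathbb R_{\ge0}\to[0,1]$ are non-decreasing and vanish at zero. A query $x$ confines $u_e$ to the interval with endpoints

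$$\ell_e=b_e\phi^\ell(x_e)\qquad\text{and}\qquad r_e=1-(1-b_e)\phi^u(x_e).$$

With $\mathcal U(x)=\{u\in\mathcal U\mid \ell\le u\le r\}$, the problem is

$$F^*=\inf_x F(x),\qquad F(x)=q^\top x+\max_{u\in\mathcal U(x)}\ \min_{y\in Y}\ (c+d\cdot u)^\top y. \tag{KHP}$$

Queries *only deflect* if $\phi^u=0$, and they *only hedge* if $\phi^\ell=0$. The three outcome functions in [LMM+25, Example 2.1] are the *proportional* outcome $\min\{x,1\}$, the *asymptotic* outcome $x/(1+x)$, and the *binary* outcome, which jumps from $0$ to $1$ at $x=1$.

**Example 2.1** (Unbounded saving)**.** *Let $Y=\{(1,0)\}$, $c=\mathbf 0$, $d=(1,0)$, and $u_1+u_2\le1$. Let $Q=\{2\}$ with $b_2=1$ and binary outcome. Then $F(\mathbf 0)=1$. Querying the unused element forces $u_1=0$, so $F^*\le q_2$, which can be arbitrarily small.*

## 2.2 Additional assumptions

We regard $\phi^\ell$, $\phi^u$, and two rational numbers $\beta,\sigma\in(0,1]$ as fixed. All other data are rational and form the input. For $\kappa>0$ and $t\ge0$, let

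$$\chi_\kappa(t)=\inf_{x\ge0}\ \big(\kappa x+t\,(1-\phi^\ell(x))\big).$$

As an infimum of affine functions of $t$ with slopes in $[0,1]$, the function $\chi_\kappa$ is concave, non-decreasing, and $1$-Lipschitz. It satisfies $0\le\chi_\kappa(t)\le t$ and, for $t>0$, $\chi_\kappa(t)=t\chi_{\kappa/t}(1)$. It is also concave in $\kappa>0$, and hence continuous in $\kappa$.

**Assumption 2.2.** *The following holds throughout.*

*(a) We have $b_e\ge\beta$ for all $e\in Q$ and $b(B_i)\le\sigma\Gamma_i$ for all $i\in[k]$.*

*(b) The set $\operatorname{conv}(Y)$ is a polytope whose vertices have polynomial encoding length. Linear functions with non-negative coefficients can be minimized over $Y$ in polynomial time.*

*(c) The functions $\phi^\ell,\phi^u$ are continuous at zero, have rational suprema, and can be evaluated exactly at rational points in polynomial time. For rational $\kappa,\delta>0$, one can find in polynomial time a rational $x\ge 0$ with $\kappa x+1-\phi^\ell(x)\le(1+\delta)\chi_\kappa(1)$.*

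Part (a) ensures $\ell\in\mathcal U(x)$, so the adversary always has a feasible scenario. Part (c) holds for the zero function and for the three outcomes above.

The *approximation threshold* is the infimum of all $\alpha\geq 1$ for which a polynomial-time algorithm always finds a query with $F(x)\le\alpha F^*$. It will depend on the constants

$$\eta=1-(1-\beta)\sup\phi^u\qquad\text{and}\qquad\zeta=1-\sigma\sup\phi^\ell .$$

Note that $r_e\ge\eta\geq\beta$ for all elements and all queries.

## 2.3 Single-level reformulation and bounds

We call $d_ey_e$ the *exposure* of $e$. For multipliers $\theta\in\mathbb R^k_{\ge0}$, let $p_e=\sum_{i:\,e\in B_i}\theta_i$ and $t_e=d_ey_e-p_e$. Define

$$D(x,y,\theta)=q^\top x+c^\top y+\Gamma^\top\theta+\sum_{e\in[n]}\max\{\ell_et_e,\ r_et_e\}. \tag{1}$$

**Lemma 2.3** (cf. [LMM+25, Theorem 3.4])**.** *For every query $x$,*

$$F(x)=q^\top x+\min_{y\in\operatorname{conv}(Y)}\ \max_{u\in\mathcal U(x)}(c+d\cdot u)^\top y=\min_{y\in\operatorname{conv}(Y),\ \theta\ge0}D(x,y,\theta).$$

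*Proof.* Replace $Y$ by $\operatorname{conv}(Y)$ and apply the minimax theorem. Then dualize the $k$ budget constraints of the inner linear program. What remains is to maximize $t_eu_e$ over $[\ell_e,r_e]$ for each $e$. □

For fixed $y$ and $\theta$, a query therefore serves only one purpose. It hedges if $t_e>0$ and deflects if $t_e<0$.

Since $D$ is non-decreasing in $y$, we may replace $\operatorname{conv}(Y)$ by $Y^\uparrow=\operatorname{conv}(Y)+\mathbb R^n_{\ge0}$. By Assumption 2.2(b) and the equivalence of optimization and separation [GLS88], linear programs with the constraint $y\in Y^\uparrow$ are solvable in polynomial time. In particular, $F(x)$ can be evaluated in polynomial time.

**Observation 2.4** (Making no query)**.** *Let $\bar\phi\in[0,1]$. If $\phi^\ell(x_e)\le\bar\phi$ for all $e$, then $F(x)\ge\min\{\eta,1-\sigma\bar\phi\}\,F(\mathbf 0)$. In particular, $F^*\ge\min\{\eta,\zeta\}\,F(\mathbf 0)$.*

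*Proof.* For $u\in\mathcal U$, set $u'_e=\min\{r_e,\ \ell_e+(1-\sigma\bar\phi)u_e\}$. Then $\ell\le u'\le r$ and $u'(B_i)\le\sigma\bar\phi\,\Gamma_i+(1-\sigma\bar\phi)\Gamma_i=\Gamma_i$. Hence $u'\in\mathcal U(x)$. The claim follows from $u'\ge\min\{\eta,1-\sigma\bar\phi\}\,u$, because all costs are non-negative. □

## 2.4 The deflection ratio

The following constant compares $\chi_\kappa$ with its chord on $[0,1]$.

**Definition 2.5** (Deflection ratio)**.** *The deflection ratio of $\phi^\ell$ is*

$$R_\sigma=\sup_{\kappa>0,\ 0<z<1}\ \frac{1-\sigma z+\sigma\chi_\kappa(z)}{1-\sigma z+\sigma z\,\chi_\kappa(1)}. \tag{2}$$

**Observation 2.6.** *The deflection ratio has the following properties.*

*(a) It satisfies $1\le R_\sigma\le 4/(4-\sigma)$. The upper bound is attained by the binary and the proportional outcome.*

*(b) We have $R_\sigma=1$ if and only if $\phi^\ell=0$.*

*(c) For the asymptotic outcome, $R_1=\max_{1/2\le t\le1}\frac{4t}{(1+t)(1+t^2)}\approx1.108$.*

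*Proof.* (a) Concavity gives $\chi_\kappa(z)\ge z\chi_\kappa(1)$, so $R_\sigma\ge1$. Let $g=\chi_\kappa(z)$. Since $\chi_\kappa(1)\ge g$, the quotient in (2) is at most $(1-\sigma z+\sigma g)/(1-\sigma z+\sigma zg)$. This expression increases with $g$, and $g\le z$. Hence it is at most $1/(1-\sigma z(1-z))\le4/(4-\sigma)$. For the binary and the proportional outcome, $\chi_\kappa(t)=\min\{\kappa,t\}$, and $\kappa=z=1/2$ gives equality.

(b) If $\phi^\ell=0$, then $\chi_\kappa(t)=t$. Otherwise, $\chi_\kappa(1)<1$ for some small $\kappa$. Continuity of $\phi^\ell$ at zero gives $\chi_\kappa(z)/z=\chi_{\kappa/z}(1)\to1$ as $z\to0$. Thus $\chi_\kappa(z)>z\chi_\kappa(1)$ for small $z$.

(c) Here $\chi_\kappa(t)=t-\max\{0,\sqrt t-\sqrt\kappa\}^2$. For $\kappa\ge1$, the quotient is $1$. For $z\le\kappa<1$, it increases with $z$. So let $\kappa\le z$, $v=\sqrt z$, and $v'=1-\sqrt\kappa$. The quotient becomes $(1-(v+v'-1)^2)/(1-(vv')^2)$. For a fixed sum $v+v'=2t\ge1$, it is largest at $v=v'=t$, where it equals $4t(1-t)/(1-t^4)$. The maximum is attained at the real root of $2t^3+t^2=1$. □

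# 3 Approximation for a fixed number of budgets

Let $\rho=\max\{R_\sigma,1/\eta\}$ and

$$\Phi(\theta)=\inf_{x,\ y\in Y^\uparrow}D(x,y,\theta).$$

We first approximate $\Phi(\theta)$ for given multipliers by a single linear program. Afterwards, we show that polynomially many multipliers suffice.

## 3.1 Given multipliers

**Lemma 3.1.** *For rational $\theta\ge0$ and $\delta>0$, a query $x$ with $F(x)\le(1+\delta)^2\rho\,\Phi(\theta)$ can be computed in polynomial time.*

*Proof.* We distribute the term $\Gamma^\top\theta$ among the elements. By Assumption 2.2(a),

$$\Lambda_0:=\Gamma^\top\theta-\sum_e \frac{b_ep_e}{\sigma}=\sum_i\theta_i\Big(\Gamma_i-\frac{b(B_i)}{\sigma}\Big)\ge0.$$

Thus $D(x,y,\theta)=c^\top y+\Lambda_0+\sum_e D_e$ with

$$D_e=\frac{b_ep_e}{\sigma}+q_ex_e+\max\{\ell_et_e,r_et_e\}.$$

First, we construct a convex lower bound. For $e\in Q$ with $p_e>0$, let $\kappa_e=q_e/(b_ep_e)$ and $a_e=b_e(1-\chi_{\kappa_e}(1))$. For all other elements, let $a_e=0$. Let $\eta_e=1-(1-b_e)\sup\phi^u$ for $e\in Q$, and let $\eta_e=1$ otherwise. Then $0\le a_e\le b_e\le\eta_e\le r_e$ and $\eta_e\ge\eta$. Define

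$$G_e=\frac{b_ep_e}{\sigma}+\max\{a_et_e,\eta_et_e\},\qquad G(y)=c^\top y+\Lambda_0+\sum_eG_e .$$

If $t_e\ge0$ or $e\notin Q$, then $G_e\le D_e$ for every $x_e$. In the remaining case, $e\in Q$ and $t_e=-zp_e<0$ with $0<z\le1$. Then

$$D_e=\frac{b_ep_e}{\sigma}\Big(1-\sigma z+\sigma\big[\kappa_ex_e+z(1-\phi^\ell(x_e))\big]\Big), \tag{3}$$

$$G_e=\frac{b_ep_e}{\sigma}\Big(1-\sigma z+\sigma z\chi_{\kappa_e}(1)\Big). \tag{4}$$

The square bracket is at least $\chi_{\kappa_e}(z)\ge z\chi_{\kappa_e}(1)$, so $G_e\le D_e$ again. It follows that $\min_{y\in Y^\uparrow}G(y)\le\Phi(\theta)$.

Next, we minimize $G$. By Assumption 2.2(c), we can replace each $\chi_{\kappa_e}(1)$ by a rational upper bound that is at most $\min\{1,(1+\delta)\chi_{\kappa_e}(1)\}$. By (4), the resulting convex piecewise linear function lies between $G$ and $(1+\delta)G$. One linear program therefore yields $y\in Y^\uparrow$ with $G(y)\le(1+\delta)\Phi(\theta)$.

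Finally, we choose the query for this $y$. If $t_e\ge0$ or $e\notin Q$, set $x_e=0$. Then $D_e\le G_e/\eta$. Otherwise, apply Assumption 2.2(c) with $\kappa_e/z$ to find $x_e$ for which the square bracket in (3) is at most $(1+\delta)\chi_{\kappa_e}(z)$. By (2), (3), and (4), we obtain $D_e\le(1+\delta)R_\sigma G_e$. This also holds for $z=1$, since $R_\sigma\ge1$. In total,

$$F(x)\le D(x,y,\theta)\le(1+\delta)\rho\,G(y)\le(1+\delta)^2\rho\,\Phi(\theta).$$

□

## 3.2 Choice of the multipliers

**Theorem 3.2.** *For every fixed $k$ and $\varepsilon>0$, KHP with at most $k$ budgets has a polynomial-time $(\rho+\varepsilon)$-approximation algorithm.*

*Proof.* If $Q=\emptyset$ or $F(\mathbf 0)=0$, return $x=\mathbf 0$. Otherwise, fix a rational $x_0>0$ with $\phi^\ell(x_0)\le1/2$. Either a query has an entry larger than $x_0$, or Observation 2.4 applies with $\bar\phi=1/2$. Hence

$$F^*\ge \underline F:=\min\Big\{x_0\min_{e\in Q}q_e,\ \min\{\eta,\tfrac12\}F(\mathbf 0)\Big\}>0.$$

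Let $M$ be an upper bound of polynomial encoding length on all exposures over $\operatorname{conv}(Y)$. Fix a rational $\delta>0$ and put $\theta_0=\delta\underline F/(kn)$. Let $T$ consist of $0$ and the numbers $\theta_0(1+\delta)^j$, $j=0,1,\dots$, up to the first one that is at least $M$. The set $T^k$ has polynomial size.

We claim that $\min_{\theta\in T^k}\Phi(\theta)\le(1+\delta)^2F^*$. Take any query $x$, and take $y\in\operatorname{conv}(Y)$ and $\theta\geq 0$ with $D(x,y,\theta)=F(x)$. Rewrite (1) as

$$D=q^\top x+c^\top y+\sum_i\theta_i\big(\Gamma_i-\ell(B_i)\big)+\sum_e\Big(\ell_ed_ey_e+(r_e-\ell_e)\max\{0,d_ey_e-p_e\}\Big).$$

All summands are non-negative. We move $\theta$ into $T^k$ in three steps.

1. Reduce every $\theta_i>M$ to $M$. This does not increase $D$.
2. Set every $\theta_i<\theta_0$ to zero. This increases $D$ by at most $kn\theta_0\le\delta F(x)$.
3. Round the other multipliers up to $T$. This increases $D$ by a factor of at most $1+\delta$.

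This proves the claim. Now apply Lemma 3.1 to every $\theta\in T^k$ and return the best query. Its value is at most $(1+\delta)^4\rho F^*$, which suffices for small $\delta$. □

# 4 Hardness of approximation

We begin with a small construction that shows why deflection is difficult. The tight lower bounds then all use one layered network. As $F(x)$ can be evaluated in polynomial time, it suffices to create a gap in $F^*$.

## 4.1 Deflection for shortest paths

**Theorem 4.1.** *For binary outcome and $\sigma=1$, KHP with one budget is APX-hard for shortest paths in acyclic digraphs, even if queries only deflect.*

*Proof.* Let $(V,E)$ be a cubic graph. The digraph has a source, a sink, and a node for every edge and every vertex. Its arcs are:

- an arc from the source to each $\tau\in E$, with deviation $|E|$;
- arcs from each $\tau\in E$ to its two endpoints, with deviation $0$;
- an arc from each $v\in V$ to the sink, with deviation $|E|/3=|V|/2$.

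Only the arcs into the sink can be queried. They have $b_e=1$ and $q_e=1/2$. Let $c=\mathbf 0$ and $\Gamma=|V|$.

We may assume that $x$ is the incidence vector of a set $S\subseteq V$. Let $i(S)$ be the number of edges inside $S$, so that $3|S|=2i(S)+\operatorname{cut}(S)$. Put $\lambda=|V|-|S|+i(S)/3$. Then $|V|/2\le\lambda\le|V|$, where the first inequality follows from $i(S)+\operatorname{cut}(S)\le|E|$.

Send $1/|E|$ units of flow through each $\tau$, using an endpoint outside $S$ whenever there is one. All exposures are at most $1$, and those of the queried arcs sum to $i(S)/3$. With $\theta=1$, Lemma 2.3 gives $F(x)\le|S|/2+\lambda$.

Conversely, let the adversary set $u_e=1$ on the queried arcs. On the arc into $\tau$, it chooses $(\lambda-|V|/2)/|E|$ if $\tau$ lies inside $S$, and $\lambda/|E|$ otherwise. This uses exactly the budget $|V|$, and every path costs at least $\lambda$. Therefore

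$$F(x)=\frac{|S|}{2}+\lambda=|V|-\frac{\operatorname{cut}(S)}{6}.$$

A maximum cut has at least $3|V|/4$ edges. So a $(1+\varepsilon)$-approximate query yields a cut of at least $1-8\varepsilon$ times the maximum size. Max-Cut is APX-hard in cubic graphs [AK00]. □

## 4.2 A layered network

A *Label Cover* instance consists of a bipartite graph $(V,W,E)$, finite label sets $\Sigma$ and $\Sigma'$, and a map $\pi_{vw}\colon\Sigma\to\Sigma'$ for every edge $vw$. A labeling of $V$ by $\Sigma$ and of $W$ by $\Sigma'$ *satisfies* $vw$ if $\pi_{vw}$ maps the label of $v$ to that of $w$. We use the PCP theorem and parallel repetition in the following form.

**Theorem 4.2** ([ALM+98, Raz98], see [Fei98] for regularity)**.** *For every $\delta>0$, there is a polynomial-time reduction from 3-SAT to Label Cover with these properties. The graph is biregular, and its degrees and label sets are bounded by constants depending only on $\delta$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a $\delta$-fraction of them.*

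Given a formula, we apply this reduction $h$ times, with parameters $\delta_1,\dots,\delta_h$ to be chosen below. We mark the data of the $j$-th instance by the index $j$. For $j=0,\dots,h$, *layer $j$* has the *sites* and *labels*

$$S_j=W_1\times\dots\times W_j\times V_{j+1}\times\dots\times V_h,\qquad A_j=\Sigma'_1\times\dots\times\Sigma'_j\times\Sigma_{j+1}\times\dots\times\Sigma_h .$$

A pair $(s,s')\in S_{j-1}\times S_j$ is a *link* if the two sites agree outside coordinate $j$ and their $j$-th coordinates form an edge of $E_j$. Let $L_j$ be the set of these links. A link turns $a\in A_{j-1}$ into a label $\pi(a)\in A_j$ by applying the map of its edge to coordinate $j$.

The network is an acyclic digraph with the following arcs.

- For each $s\in S_j$ and $a\in A_j$, there is a *label arc* $(s,a)$ of *weight* $|S_j|$. The label arcs are node-disjoint.
- For each link $(s,s')\in L_j$ and $a\in A_{j-1}$, a *gate arc* of weight $|L_j|$ leads from the head of $(s,a)$ to the tail of $(s',\pi(a))$.
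- For each $s\in S_0$, a gate arc of weight $|S_0|$ leads from the source to a new node. *Free arcs* join this node to the tails of all label arcs of $s$.
- Free arcs join the heads of the label arcs of layer $h$ to the sink.

Every source-sink path contains exactly one label arc from each layer. For a unit flow, the *load* of a label or gate arc is its flow times its weight. The *congestion* is the largest load of a gate arc. Given $\xi>0$, a label arc is *heavy* if its load exceeds $\xi$.

**Lemma 4.3.** *For all constants $h\in\mathbb N$, $C\ge1$, and $\xi>0$, the parameters $\delta_j$ can be chosen such that the network has polynomial size, has polynomially many source-sink paths, and satisfies the following.*

*(a) If the formula is satisfiable, there is a unit flow of congestion $1$ in which every site has one label arc of load $1$, while its other label arcs have load $0$.*

*(b) If the formula is unsatisfiable, then in every unit flow of congestion at most $C$, the flows on all heavy label arcs sum to at most $2$.*

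*Proof.* The size bounds hold for any constants $\delta_j$.

(a) Satisfying labelings of the $h$ instances give each site a label, and these labels are consistent along all links. Start at a uniformly random site of $S_0$ and follow uniformly random links, always using these labels. By biregularity, the site and the link in each layer are uniformly distributed. This defines the flow.

(b) We choose $\delta_1,\dots,\delta_h$ in this order. Decompose the flow into a probability distribution on paths. It suffices to show, for each $j\in[h]$, that a path has heavy arcs both in layer $j$ and in an earlier layer with probability at most $1/h$. Then the expected number of heavy arcs on a path is at most $1+h\cdot(1/h)=2$.

Let $\Delta$ be the product of the degree bounds of the first $j-1$ instances. It does not depend on $\delta_j$. A site in a layer $i<j$ can be reached from at most $\Delta$ sites of any earlier layer, and $|S_i|\le\Delta|S_0|$. The gate arcs at the source thus bound the total load of its label arcs by $C\Delta^2$. In particular, it has at most $C\Delta^2/\xi$ heavy arcs.

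For $s\in S_{j-1}$, let $K(s)$ be the set of labels $a$ such that $(s,a)$ is heavy or can be reached from a heavy arc. Between two sites there is at most one sequence of links, so each heavy arc contributes at most one label to $K(s)$. Hence

$$|K(s)|\le m:=hC\Delta^3/\xi .$$

Put $m'=2hCm/\xi$ and $\delta_j=1/(2hCmm')$. Call $s'\in S_j$ *crowded* if it has more than $m'$ heavy arcs. The loads of the label arcs in layer $j$ sum to $|S_j|$, so at most a $1/(\xi m')$-fraction of its sites is crowded. Let $K'(s')$ be the set of heavy labels of $s'$ if $s'$ is not crowded, and let it be empty otherwise.

A path with heavy arcs in layer $j$ and in an earlier layer uses the gate arc of a link $(s,s')\in L_j$ and a label $a\in K(s)$. Moreover, either $s'$ is crowded or $\pi(a)\in K'(s')$. By biregularity, there are at most $m|L_j|/(\xi m')$ gate arcs of the first kind.

To count those of the second kind, fix all site coordinates other than $j$. The corresponding links form a copy of the $j$-th Label Cover instance. Choose independent uniform labels from the sets $K(s)$ and $K'(s')$, or arbitrary labels where a set is empty, and keep their $j$-th coordinates. A link with $g$ gate arcs of the second kind is satisfied with probability at least $g/(mm')$. By Theorem 4.2, summed over all copies, there are at most $mm'\delta_j|L_j|$ such arcs.

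Each of these gate arcs carries flow at most $C/|L_j|$. The probability in question is therefore at most

$$Cm\Big(\frac1{\xi m'}+m'\delta_j\Big)=\frac1h .$$

□

## 4.3 Tight bound for deflection

The idea is to make deflection profitable only if the flow commits to one label at most sites. Otherwise, all queryable elements have exposures close to a fixed fraction of the load of their site.

**Theorem 4.4.** *For every $\alpha<R_\sigma$, it is NP-hard to approximate KHP with one budget within $\alpha$. This holds for every $\phi^u$, even if $Y$ is an explicit list of binary vectors, $c=\mathbf 0$, and all elements of $Q$ have the same price and the hedging point $\beta$.*

*Proof.* By continuity, there are rational $\kappa>0$ and $z\in(0,1)$ for which the quotient in (2) exceeds $\alpha$. Write $\chi=\chi_\kappa$, and let $\varepsilon\in(0,1)$ be rational. Take the network of Lemma 4.3 with $C=1/\varepsilon$, $\xi=\varepsilon^2/2$, and $h+1\ge4C/\varepsilon^2$.

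Choose $\nu\in\mathbb N$ such that $z\nu$ is an integer, and let $\Omega_j$ be the set of maps $\omega\colon A_j\to[\nu]$. We say that $\omega$ *covers* $a$ if $\omega(a)>z\nu$. A uniformly random $\omega$ covers the labels independently, each with probability $1-z$.

The set $Q$ consists of *decoys*. For each layer $j$ and each pair $(s,\omega)\in S_j\times\Omega_j$, there are $\prod_{i\ne j}|S_i||\Omega_i|$ copies of a decoy with deviation $|S_j|$. Thus all layers have equally many decoys. Each decoy has $b_e=\beta$ and $q_e=\kappa\beta$. Let $\Gamma=\beta|Q|/\sigma$.

There are two further types of elements, which cannot be queried. Each gate arc yields $\lceil\Gamma\rceil$ *gate elements* whose deviation is its weight. Each site $s\in S_j$ yields $\lceil\Gamma\rceil$ *site elements* with deviation $|S_j|$.

The list $Y$ has one solution for each source-sink path. It contains the elements of the gate arcs and sites on the path. For each label arc $(s,a)$ on the path, it also contains all decoys $(s,\omega)$ for which $\omega$ covers $a$. The instance has polynomial size.

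A point $y\in\operatorname{conv}(Y)$ comes from a unit flow. Let $f_{s,a}$ be the load of the label arc $(s,a)$. A gate element has the load of its arc as exposure. A site element and a decoy $e=(s,\omega)$ have the exposures

$$\mu_s=\sum_a f_{s,a}\qquad\text{and}\qquad w_e=\sum_{a\text{ covered by }\omega}f_{s,a}\le\mu_s .$$

Expectations below refer to a uniformly random decoy $e=(s,\omega)$. We have $\mathbb E[\mu_s]=1$ and $\mathbb E[w_e\mid s]=(1-z)\mu_s$.

First, let the formula be satisfiable. Use the flow from Lemma 4.3(a) and $\theta=1$. All exposures are at most $1$. A $z$-fraction of the decoys has exposure $0$, and the others have exposure $1$. Optimizing the queries on the former in (1) gives

$$F^*\le\Gamma+z|Q|\beta\,(\chi(1)-1)=\Gamma\big(1-\sigma z+\sigma z\chi(1)\big). \tag{5}$$

Now let the formula be unsatisfiable. Fix any query $x$ and any $y\in\operatorname{conv}(Y)$. Let $C_y\ge1$ be the largest exposure of a gate or site element. Consider the scenario that sets $u_e=\ell_e$ on all decoys and spreads the remaining budget over the $\lceil\Gamma\rceil$ copies of an element with exposure $C_y$. It lies in $\mathcal U(x)$, and

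$$
\begin{aligned}
q^\top x+(d\cdot u)^\top y&=\Gamma C_y+\beta\sum_{e\in Q}\Big(\kappa x_e-\phi^\ell(x_e)(C_y-w_e)\Big)\\
&\ge\Gamma C_y+\sigma\Gamma\,\mathbb E\big[\chi(C_y-w_e)-C_y+w_e\big]\\
&\ge\Gamma\Big(1-\sigma z+\sigma\,\mathbb E[\chi(C_y-w_e)]\Big).
\end{aligned} \tag{6}
$$

The last step uses $\mathbb E[w_e]=1-z$ and $(1-\sigma)C_y\ge1-\sigma$. We claim that

$$\mathbb E[\chi(C_y-w_e)]\ge\chi(z)-\varepsilon. \tag{7}$$

Suppose that $C_y>C$. By concavity and monotonicity,

$$\chi(C_y-w_e)\ge(1-w_e/C_y)\,\chi(C_y)\ge(1-w_e/C_y)\,\chi(z).$$

Then (7) follows from $\mathbb E[w_e]\le1$ and $\chi(z)\le1$.

Suppose that $C_y\le C$. We have $C_y-(1-z)\mu_s\ge zC_y\ge z$. As $\chi$ is non-decreasing and $1$-Lipschitz,

$$\chi(C_y-w_e)\ge\chi(z)-|w_e-(1-z)\mu_s| .$$

Since the labels are covered independently,

$$\operatorname{Var}(w_e\mid s)\le\sum_af_{s,a}^2\le\xi\mu_s+C\sum_{a:\ (s,a)\text{ heavy}}f_{s,a}.$$

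By Lemma 4.3(b), the last sum has expectation at most $2/(h+1)$. The Cauchy–Schwarz inequality yields

$$\mathbb E\,|w_e-(1-z)\mu_s|\le\sqrt{\xi+2C/(h+1)}\le\varepsilon,$$

which proves (7).

By (6), (7), and Lemma 2.3, we get $F^*\ge\Gamma(1-\sigma z+\sigma\chi(z)-\varepsilon)$. For small $\varepsilon$, this exceeds the bound in (5) by a factor larger than $\alpha$. □

## 4.4 Tight bounds for hedging and for many budgets

Both remaining bounds follow from one argument, because deflection within a small budget of its own acts like hedging.

**Theorem 4.5.** *Let the underlying problem be the shortest path problem in acyclic digraphs.*

*(a) For every $\phi^\ell$ and every $\alpha<1/\eta$, it is NP-hard to approximate KHP with one budget within $\alpha$.*

*(b) For every $\phi^u$ and every $\alpha<1/\zeta$, it is NP-hard to approximate KHP within $\alpha$ if the number of budgets is part of the input. This holds even for disjoint sets $B_i$ and if no queryable arc lies on a source-sink path.*

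*Proof.* (a) Let $r(x)=1-(1-\beta)\phi^u(x)$, and let $\varepsilon\in(0,1)$ be rational. Choose rational $x_0,x_1>0$ with $r(x_0)\ge1-\varepsilon$ and $r(x_1)\le\eta+\varepsilon$. Put $\bar q=\varepsilon/x_1$. Take the network of Lemma 4.3 with $h+1\ge2/\varepsilon$, $C=2(h+1)/\varepsilon$, and $\xi=\bar qx_0$.

Let $Q$ be the set of label arcs. Those in layer $j$ have deviation $1$, hedging point $\beta$, and price $\bar q/|S_j|$. Let $\Gamma=2|Q|/\sigma$ and $c=\mathbf 0$. Replace each gate arc by a path of $\lceil\Gamma\rceil$ arcs, each with deviation $\varepsilon/\Gamma$ times the weight of the gate arc. Free arcs have deviation $0$.

If the formula is satisfiable, take the flow from Lemma 4.3(a) and query each label arc of load $1$ to the extent $x_1$. The query cost is $(h+1)\varepsilon$. In every remaining scenario, the label arcs contribute at most $(h+1)(\eta+\varepsilon)$ and the gate paths at most $\varepsilon$. Hence

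$$F^*\le(h+1)(\eta+3\varepsilon).$$

If the formula is unsatisfiable, fix a query $x$ and a unit flow $y$. The adversary sets $u_e=r(x_e)$ on all label arcs and spends $\Gamma/2$ on the path of a gate arc with largest load. This is feasible since $|Q|\le\Gamma/2$.

If the congestion exceeds $C$, this path contributes at least $\varepsilon C/2=h+1$. Otherwise, consider a label arc $e$ that is not heavy. It satisfies $y_e\le q_ex_0$. Distinguishing the cases $x_e\ge x_0$ and $x_e<x_0$ shows

$$q_ex_e+r(x_e)y_e\ge(1-\varepsilon)y_e .$$

By Lemma 4.3(b), the flows on these arcs sum to at least $h-1\ge(1-\varepsilon)(h+1)$. In both cases the total cost is at least $(1-\varepsilon)^2(h+1)$, so

$$F^*\ge(1-\varepsilon)^2(h+1).$$

As $\varepsilon\to0$, the quotient of the two bounds tends to $1/\eta$.

(b) Repeat the construction with $r(x)=1-\sigma\phi^\ell(x)$, whose infimum is $\zeta$, and with the following changes. Replace each label arc by a path of $\lceil1/\sigma\rceil$ arcs with deviation $\sigma/\beta$ that cannot be queried. For each label arc, also add an isolated arc $e$ with deviation $0$, hedging point $\beta$, and the price of the label arc. The path and $e$ share a budget of $\beta/\sigma$. All other arcs share the budget $\Gamma$.

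Given $x_e$, the largest total amount that the adversary can put on the path is $\beta/\sigma-\beta\phi^\ell(x_e)$. So the largest possible length of the path is exactly $r(x_e)$, and it can be reached for all label arcs at once. Both estimates from (a) remain valid with $\zeta$ in place of $\eta$. Their quotient tends to $1/\zeta$, or to infinity if $\zeta=0$. □

We can now state the complete answer.

**Theorem 4.6** (Approximation thresholds)**.** *Suppose that Assumption 2.2 holds and $\mathrm P\ne\mathrm{NP}$.*

*(a) For every fixed $k\ge1$, the approximation threshold of KHP with at most $k$ budgets is $\max\{R_\sigma,1/\eta\}$.*

*(b) If the number of budgets is part of the input, the threshold is $\max\{1/\zeta,1/\eta\}$. If this value is finite, it is achieved by making no query.*

*Proof.* Part (a) follows from Theorems 3.2, 4.4, and 4.5(a). Part (b) follows from Observation 2.4 and Theorem 4.5. □

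Table 1 follows with Observation 2.6(a). Theorem 4.6 also shows what is gained computationally by setting $\phi^\ell=0$, the modification used in [LMM+25, Section 3.3] to prevent deflection.

**Corollary 4.7.** *Suppose that $\mathrm P\ne\mathrm{NP}$, and consider one budget with binary or proportional outcome $\phi^\ell=\phi^u$. Setting $\phi^\ell=0$ lowers the approximation threshold if and only if $\beta>1-\sigma/4$. In that case, the threshold drops from $4/(4-\sigma)$ to $1/\beta$.*

# 5 Conclusion and outlook

Hedging and deflection are the two ends of the same query, but they differ computationally. In the worst case, no efficient algorithm can exploit hedging. Deflection against a fixed number of budgets can be exploited up to a factor that never exceeds $4/3$, and formula (2) gives this factor exactly. With many budgets, deflection can imitate hedging and becomes equally resistant to approximation.

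Our tight bound for deflection uses an explicit list of solutions, and we have not determined the threshold for specific classical problems. For shortest paths with one budget, $\sigma=1$, and binary queries that only deflect, Theorems 3.2 and 4.1 place it in $(1,4/3]$ unless $\mathrm P=\mathrm{NP}$. Its exact value is open, as is the threshold for spanning trees. It would also be useful to test the linear programs of Lemma 3.1 as bounds within exact methods for KHP.
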